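# On the Price of an Unknown Variance in Estimating the Selected Treatment Mean under a Two-Stage Adaptive Design

Claude

*Autonomous unpublished manuscript*

**Abstract**: Consider $k$ treatments whose responses are normal with a common variance. Each treatment is given to $n_1$ subjects, and the one with the largest sample mean is given to $n_2$ further subjects. Its mean is to be estimated under scaled squared error loss. For $k=2$, Masihuddin and Misra showed that the minimax risk is $1/(n_1+n_2)$ whether or not the variance is known. We prove that this freedom from the variance holds for no larger $k$. For every $k\ge3$, an unknown variance with $\nu$ residual degrees of freedom raises the minimax risk by a relative amount of exact order $1/(\nu+1)$, with constants depending only on $k$ and $n_1/(n_1+n_2)$. We then let $k\to\infty$ with $n_1$, $n_2$ and $\nu$ fixed. For $\nu=0$, the minimax risk is $1/n_2-(j_0^2+o(1))\,n_1/(2n_2^2\log k)$, where $j_0$ is the first positive zero of the Bessel function $J_0$. In this limit, not knowing the variance forfeits more than 85% of the reduction in maximum risk that the first stage can provide. A lower bound is given for every fixed $\nu$.

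*AMS 2010 Subject Classifications:* 62F07 · 62F10 · 62C20

## 1 Introduction

A development programme often starts with several candidate treatments and can study only one of them in depth. A two-stage adaptive design picks that treatment from the first stage data and samples it again in the second stage. The selection inflates the first stage mean of the chosen treatment, so it is not obvious how the two stages should be combined. Robertson et al. (2023) review the available methods.

Conditionally unbiased estimators were obtained by Cohen and Sackrowitz (1989) and extended by Bowden and Glimm (2008) and, for an unknown variance, by Robertson and Glimm (2019). Under squared error loss with a known variance, the largest of $k\ge2$ single stage sample means is minimax only for $k=2$ (Stein, 1964; Sackrowitz and Samuel-Cahn, 1986). Lu et al. (2013) showed that the two-stage maximum likelihood estimator (MLE) is also not minimax for $k\ge3$. Shrinkage alternatives were studied by Hwang (1993) and Carreras and Brannath (2013).

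For $k=2$ and a known variance, Masihuddin and Misra (2022) proved that the two-stage MLE is minimax. Masihuddin and Misra (2023) proved that it remains minimax, with the same risk, when the variance is unknown. With two treatments, therefore, knowledge of the variance is worth nothing in the minimax sense.

In this paper we determine how far that conclusion extends. The earlier negative results rule out the MLE for $k\ge3$, but leave open whether another estimator attains the known variance minimax risk without using the variance. We show that none does, for any sample sizes, and we find the exact order of the shortfall. We also show that, for many treatments and no residual degrees of freedom, the shortfall takes up most of the value of the first stage. In that case we obtain the sharp constant. We are not aware of an earlier lower bound separating the two minimax risks.

Section 2 sets out the notation and a reduction lemma. Section 3 treats a fixed number of treatments, and Section 4 a large number. Section 5 gives an example, and Section 6 lists what remains open.

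## 2 Estimation of the mean selected from $k$ treatments

We use the following notation.

- $\phi$ and $\Phi$: the density and distribution function of $N(0,1)$, with $\bar\Phi=1-\Phi$.
- $\mathbf 1$: a vector of ones.
- $J_\alpha$: the Bessel function of the first kind, with first positive zero $j_\alpha$.
- $n=n_1+n_2$, where $n_1,n_2\ge1$.

Let $X=(X_1,\dots,X_k)$ be the first stage sample means and $Q$ the index of the largest. Let $Y$ be the second stage sample mean and $W$ the residual sum of squares. Then
$$X_i=\mu_i+\frac{\sigma\xi_i}{\sqrt{n_1}},\qquad Y=\mu_Q+\frac{\sigma\zeta}{\sqrt{n_2}},\qquad \frac W{\sigma^2}\sim\chi^2_\nu ,$$
where $\xi_1,\dots,\xi_k,\zeta$ are $N(0,1)$, and these variables and $W$ are independent.

With the complete data, $(X,Y,W)$ is sufficient and $\nu=k(n_1-1)+n_2-1$. We allow any integer $\nu\ge0$. For $\nu=0$ the argument $W$ is omitted. This case covers both $n_1=n_2=1$ and the situation in which only sample means are available.

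The risk of an estimator $d$ is $R(\mu,\sigma,d)=\mathbb E(d-\mu_Q)^2/\sigma^2$. The minimax risks for an unknown and a known variance are
$$V_k(\nu)=\inf_{d(X,Y,W)}\ \sup_{\mu\in\mathbb R^k,\ \sigma>0}R(\mu,\sigma,d),\qquad V_k=\inf_{d(X,Y)}\ \sup_{\mu\in\mathbb R^k}R(\mu,1,d).$$
By Jensen's inequality, averaging out an independent randomization never increases the risk. Hence $V_k\le V_k(\nu)$, and the estimator $Y$ gives $V_k(\nu)\le1/n_2$. Rescaling $\sigma$ and $W$ shows that $nV_k$ and $nV_k(\nu)$ depend on $(n_1,n_2)$ only through $n_1/n$.

Define
$$Z=\frac{n_1X_Q+n_2Y}{n},\qquad \Delta=\sqrt{\frac{n_1n_2}{n}}\,(X_Q-Y),\qquad T=n(Z-\mu_Q)^2+n_1\sum_{i\ne Q}(X_i-\mu_i)^2 .$$
Here $Z$ is the MLE, and $(T+\Delta^2)/\sigma^2\sim\chi^2_{k+1}$. For a constant $\kappa$, the density of $(X,Y)$ is
$$\kappa\,\sigma^{-k-1}\exp\{-(T+\Delta^2)/(2\sigma^2)\}.\tag{2.1}$$
For $k=2$, the MLE has constant risk $1/n$ and $V_2(\nu)=V_2=1/n$ (Masihuddin and Misra, 2022, 2023).

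An estimator is called *equivariant* if it has the form $Y+h(X-Y\mathbf 1,W)$, and *bounded* if, in addition, $h$ is bounded.

We will often truncate an estimator by projecting it onto $[Y-b,Y+b]$. This cannot increase the loss when $|Y-\mu_Q|\le b$. Otherwise the new squared error is at most $4(Y-\mu_Q)^2$. Thus, uniformly in $d$, $\mu$ and $\sigma\in[1,2]$, truncation increases the risk by an amount that tends to zero as $b\to\infty$.

The next lemma is a form of the Hunt–Stein averaging argument (see Kiefer, 1957).

**Lemma 2.1.** *Let $1\le\ell\le k$, $\Sigma\subset[1,2]$ and $\eta>0$. Suppose that an estimator $d$ for $k$ treatments has risk at most $v$ for all $\mu$ and all $\sigma\in\Sigma$. Then some bounded equivariant estimator for $\ell$ treatments has risk at most $v+\eta$ for all $\mu$ and all $\sigma\in\Sigma$. It does not use $W$ if $d$ does not. In particular, $V_\ell\le V_k$.*

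*Proof.* After truncation, $d=Y+f(X,Y,W)$ with $|f|\le b$ and risk at most $v+\eta$. Let $A$ and $B$ be independent and uniform on $[-M,M]$ and $[-3M,-2M]^{k-\ell}$. For $x\in\mathbb R^\ell$, put
$$f_M(x,y,w)=\mathbb E f\big((x+A\mathbf 1,B),\,y+A,\,w\big).$$

Fix $\mu\in\mathbb R^\ell$ and $\sigma\in\Sigma$, and apply $d$ to $k$ treatments with means $(\mu+A\mathbf 1,B)$. As $M\to\infty$, one of the first $\ell$ treatments is selected with probability tending to one. Also, the total variation distance between the law of the last $k-\ell$ sample means and that of $B$ tends to zero. The loss is at most $(b+|\zeta|)^2$. Jensen's inequality therefore gives
$$\limsup_{M\to\infty} R(\mu,\sigma,Y+f_M)\le v+\eta .$$

Let $f_\infty$ be a weak-$*$ limit in $L^\infty$ of a subsequence of the $f_M$. This subsequence converges weakly in $L^2$ under every $(\mu,\sigma)$, so $Y+f_\infty$ has risk at most $v+\eta$ for $\sigma\in\Sigma$. Finally,
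$$|f_M(x+a\mathbf 1,y+a,w)-f_M(x,y,w)|\le b|a|/M .$$
Hence $f_\infty$ agrees almost everywhere with a function of $(x-y\mathbf 1,w)$. ∎

## 3 The minimax risk for a fixed number of treatments

### 3.1 The lower bound

We first show that a third treatment raises the known variance minimax risk. The proof uses the van Trees argument (see Gill and Levit, 1995).

**Lemma 3.1.** $V_3>1/n$.

*Proof.* For $\eta>0$, consider the density $f(t)=C_\eta e^{-\eta/t}(1+t)^{-2}$, $t>0$, with distribution function $F$. Let $\sigma=1$, and let $\mu_1,\mu_2,\mu_3$ be independent with density $f_L(t)=f(t/L)/L$.

The posterior density of $\mu_Q$ is proportional to $f_L(t)e^{-n(Z-t)^2/2}$. Let $\Psi$ be its logarithmic derivative at $\mu_Q$. For an estimator $d$ of bounded risk, integration by parts gives
$$\mathbb E[(d-\mu_Q)\Psi]=1,\qquad \mathbb E\Psi^2=n-\mathbb E(\log f_L)''(\mu_Q).$$
By the Cauchy–Schwarz inequality, $V_3\ge1/\mathbb E\Psi^2$. It suffices to make $\mathbb E(\log f_L)''(\mu_Q)$ positive.

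As $L\to\infty$, the largest $\mu_i$ is selected with probability tending to one. By dominated convergence,
$$L^2\,\mathbb E(\log f_L)''(\mu_Q)\to\int_0^\infty3F^2f\,\Big\{\frac2{(1+t)^2}-\frac{2\eta}{t^3}\Big\}\,dt .$$
As $\eta\to0$, we have $C_\eta\to1$, and the first term contributes $6\int_0^1u^2(1-u)^2du=1/5$ in the limit. Since $F(t)\le C_\eta\min(t,1)$, the second term contributes $O(\eta\log(1/\eta))$. Choose $\eta$ small and then $L$ large. ∎

Now fix $k\ge3$, and let $\ell$ be the smallest integer with $V_\ell=V_k$. By Lemmas 2.1 and 3.1,
$$\ell\ge3,\qquad V_{\ell-1}<V_\ell=V_k.\tag{3.1}$$
Consider $\ell$ treatments with $\sigma=1$, and write $U=X-Y\mathbf 1$. The risk $R(\theta,h)$ of $Y+h(U)$ depends on $\mu$ only through its projection $\theta$ onto $H=\{\theta:\sum\theta_i=0\}$. For a prior $\pi$ on $H$, let
$$r(\pi)=\inf_h\int R(\theta,h)\,d\pi .$$
The strict inequality in (3.1) keeps nearly least favourable priors from escaping to infinity, as in the concentration–compactness method of Lions (1984).

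**Lemma 3.2.** *There is a probability measure $\pi$ on $H$ with $r(\pi)=V_\ell$.*

*Proof.* Lemma 2.1 gives $r\le V_\ell$. The set $\{h:|h|\le b\}$ is convex and weak-$*$ compact, and $R(\theta,\cdot)$ is convex and lower semicontinuous on it. The minimax theorem of Fan (1953) gives
$$V_\ell\le\min_{|h|\le b}\sup_\theta R(\theta,h)=\sup_\pi\min_{|h|\le b}\int R(\theta,h)\,d\pi ,$$
where $\pi$ ranges over finitely supported priors. Letting $b\to\infty$ and using truncation, we obtain priors $\pi_N$ with $r(\pi_N)\to V_\ell$.

By truncation, the infimum defining $r$ may be restricted to bounded $h$, whose risks are bounded and continuous in $\theta$. So $r$ is upper semicontinuous under weak convergence. It remains to show that $(\pi_N)$ is tight.

Fix $\eta>0$. For each $i\le\ell$, take a bounded equivariant estimator for $i$ treatments with risk at most $V_i+\eta$. Let $\Lambda$ be uniform on $[L,2L]$ and independent of the data, and put
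$$A=\{i:X_Q-X_i\le\Lambda\},\qquad A_0=\{i:\textstyle\max_q\theta_q-\theta_i\le\Lambda\}.$$
Apply the estimator for $|A|$ treatments to the treatments in $A$.

The gaps defining $A$ and $A_0$ differ by at most $2\max_i|\xi_i|$. Hence $\mathbb P(A\ne A_0)=O(1/L)$, uniformly in $\theta$. When $A=A_0$ we have $Q\in A_0$, and the loss equals the loss in a trial of the treatments in $A_0$ alone, with the same $\xi$ and $\zeta$. Otherwise the loss is at most $(b+|\zeta|)^2$ for some fixed $b$, and $\zeta$ is independent of $\{A\ne A_0\}$.

For large $L$, averaging over $\Lambda$ thus gives an equivariant estimator with risk at most $V_\ell+2\eta$ everywhere. Its risk is at most $V_{\ell-1}+2\eta$ when $\max\theta_i-\min\theta_i>2L$. Therefore
$$\limsup_N\ \pi_N(\max\theta_i-\min\theta_i>2L)\le\frac{2\eta}{V_\ell-V_{\ell-1}},$$
which proves tightness. ∎

For this prior, let $h^*(U)=\mathbb E(\mu_Q-Y\mid U)$. For every $h$,
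$$\int R(\theta,h)\,d\pi=V_\ell+\mathbb E\{h(U)-h^*(U)\}^2.\tag{3.2}$$

On $\{Q=1\}$, put $D=(Z-X_i)_{2\le i\le\ell}$ and $z=Z-\theta_1$. The pair $(D,\Delta)$ is an invertible linear function of $U$. It ranges over an open cone, whose projection on the $D$ coordinates is all of $\mathbb R^{\ell-1}$. By (2.1), the density of $(D,\Delta,z)$ over this cone is proportional to $e^{-\Delta^2/2}p(D,z)$, where
$$p(D,z)=e^{-nz^2/2}\int\exp\Big\{-\frac{n_1}2\sum_{i\ge2}(z+\theta_1-\theta_i-D_i)^2\Big\}\,d\pi(\theta).$$
On $\{Q=1\}$ the Bayes rule is therefore $Z-g(D)$, where
$$g(D)=\frac{\int z\,p(D,z)\,dz}{\int p(D,z)\,dz}$$
is smooth on $\mathbb R^{\ell-1}$. The next lemma shows that this rule depends on the unit of scale.

**Lemma 3.3.** *The function $g(D)-D\cdot\nabla g(D)$ is not identically zero.*

*Proof.* Take equivariant estimators whose maximum risks tend to $V_\ell$. By (3.2), a subsequence converges almost everywhere to the Bayes rule. By Fatou's lemma, the Bayes rule has risk at most $V_\ell$ at every $\theta$.

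Suppose that $g=D\cdot\nabla g$ everywhere. Then $g(tD)/t$ is constant in $t>0$, so $g(D)=a\cdot D$ with $a=\nabla g(0)$. Take $\theta_1-\theta_i=t\delta_i$ with all $\delta_i>0$, and let $t\to\infty$. Treatment 1 is selected with probability tending to one, and the error is $-t\,a\cdot\delta+O_P(1)$. Bounded risk forces $a\cdot\delta=0$ for all such $\delta$. Thus $g\equiv0$.

Under the probability density proportional to $p$, however, $z$ is centred normal and $\mathbb P(D_2>0\mid z)$ is strictly increasing in $z$. Hence $\mathbb E[z;\,D_2>0]>0$, which contradicts $\mathbb E(z\mid D)=g(D)=0$. ∎

**Theorem 3.1.** *For every $k\ge3$ there is a $c>0$, depending only on $k$ and $n_1/n$, such that*
$$V_k(\nu)\ge V_k+\frac{c}{n(\nu+1)}\qquad\text{for all }\nu\ge0 .$$

*Proof.* The derivative of $s\,g(D/s)$ in $s$ is the function of Lemma 3.3 evaluated at $D/s$. So there are a closed ball $B$ inside the cone, an $\eta_0\in(0,1/3]$ and a $c_1>0$ such that
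$$|s\,g(D/s)-g(D)|\ge c_1(s-1)\qquad\text{for }(D,\Delta)\in B,\ 1\le s\le1+\eta_0.\tag{3.3}$$
Let $\mathbb E_\sigma$ refer to standard deviation $\sigma$ and means $\sigma\theta$, with $\theta\sim\pi$. By continuity and positivity, the corresponding density of $(D,\Delta)$ on $\{Q=1\}$ is at least some $c_2>0$ on $B$, for all $\sigma\in[1,2]$. None of these constants depends on $\nu$.

Put $s=1+\eta_0/\sqrt{\nu+1}$. The Kullback–Leibler divergence of the law of $W$ at $\sigma=s$ from its law at $\sigma=1$ is
$$\frac\nu2\,(s^2-1-\log s^2)\le\frac{\nu(s^2-1)^2}4\le\frac14 .$$
By Pinsker's inequality, the minimum of these two laws has mass at least $1/2$.

Let $d$ be an estimator for $k$ treatments with maximum risk $v<\infty$. Lemma 2.1 gives an equivariant $d'$ for $\ell$ treatments with risk at most $v+\eta$ for $\sigma\in\{1,s\}$. For fixed $\sigma$, the variable $W$ is independent of $(\theta,X,Y)$. As in (3.2),
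$$v+\eta\ge V_\ell+\sigma^{-2}\,\mathbb E_\sigma\{d'-Y-\sigma h^*(U/\sigma)\}^2,\qquad\sigma\in\{1,s\}.$$

Add the two inequalities and keep only the event $\{Q=1,\ (D,\Delta)\in B\}$. Using (3.3), $\sigma^{-2}\ge1/4$ and $(a-a_1)^2+(a-a_2)^2\ge(a_1-a_2)^2/2$, we get
$$2(v+\eta-V_\ell)\ge\frac{c_1^2\,c_2\,|B|\,\eta_0^2}{16(\nu+1)} .$$
Let $\eta\to0$ and use $V_\ell=V_k$. The stated dependence of $c$ follows from the rescaling noted in Section 2. ∎

### 3.2 An averaged plug-in estimator

Let $d(X,Y)$ have maximum risk $v\le2/n_2$ when $\sigma=1$. Then $d_s(X,Y)=s\,d(X/s,Y/s)$ has maximum risk $v$ when $\sigma=s$. An estimate of $s$ has relative error of order $\nu^{-1/2}$, and we have no smoothness bound on $d$. We therefore average two plug-in estimators and use the gain in Jensen's inequality to absorb the first order error. This use of convexity is familiar from the aggregation of estimators (see Leung and Barron, 2006).

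For large $\nu$, put $m=\lfloor\nu/2\rfloor$ and $p=m-k-5$. Let $W_1$ and $W_2$ be the sums of squares of two disjoint groups of $m$ orthonormal residual contrasts. If only $W$ is recorded, such contrasts are obtained by multiplying $\sqrt W$ by an independent uniform unit vector in $\mathbb R^\nu$. Define
$$S_i^2=\frac{W_i+\Delta^2}{p},\qquad\bar d=\frac{d_{S_1}+d_{S_2}}2 .\tag{3.4}$$

**Theorem 3.2.** *For every $k$ there is a $C<\infty$, depending only on $k$ and $n_1/n$, such that*
$$V_k(\nu)\le V_k+\frac{C}{n(\nu+1)}\qquad\text{for all }\nu\ge0 .$$

*Proof.* Since $V_k(\nu)\le1/n_2$, we may assume that $m$ is large in terms of $k$. Below, $C$ denotes constants depending only on $k,n_1,n_2$. It suffices to show that $\bar d$ has risk at most $v+C/m$. As $\bar d$ is scale equivariant, take $\sigma=1$. Put
$$e_i=d_{S_i}-\mu_Q,\qquad\lambda_i=-\frac{k+3}2\log\frac{W_i}p+\frac T2\,(1-S_i^{-2}).$$

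*Step 1: a change of measure.* Let $\chi_m$ be the $\chi^2_m$ density. For $w>0$, write $u=w+\Delta^2$, $s^2=u/p$ and $t=\Delta^2/u$. For real $b$,
$$(w/p)^b\chi_m(w)e^{-\Delta^2/2}=s^{2b}\chi_m(u)e^{-\Delta^2/(2s^2)}\cdot\big[(1-t)^{m/2-1+b}e^{pt/2}\big].\tag{3.5}$$
For $b=-(k+3)/2$, the factor in brackets is $\{(1-t)e^t\}^{p/2}\le1$. Changing variables from $w$ to $u$ and using (2.1), we obtain
$$\mathbb E[e_1^2\exp(\lambda_1)]\le\int_0^\infty R(\mu,s,d_s)\,\chi_m(u)\,du\le v.\tag{3.6}$$

*Step 2: a moment bound.* We claim that
$$\mathbb E[e_1^2(1+T^2)(W_1/p)^b]\le C\qquad\text{for }|b|\le\sqrt m.\tag{3.7}$$

When $\sigma=s$, we have $\mathbb E(d_s-Z)^2\le Cs^2$ for every vector of means. Let $\tilde X$ be $X$ with $X_Q$ replaced by $Z$, and consider the measure
$$(d_s-Z)^2e^{-\Delta^2/(2s^2)}\,dx\,dy .$$
Take any cube of side $s$, and use (2.1) with the vector of means at its centre. This shows that the set on which $\tilde X$ lies in the cube has measure at most $Cs^{k+3}$. By covering, the bound for a unit cube is $Cs^3(1+s)^k$. Since $T\ge n_1|\tilde X-\mu|^2$, summing over unit cubes gives
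$$\iint(d_s-Z)^2(1+T^2)e^{-T/2}e^{-\Delta^2/(2s^2)}\,dx\,dy\le Cs^3(1+s)^k .$$

For $|b|\le\sqrt m$, the factor in brackets in (3.5) is at most $(1-t)^{p/2-\sqrt m}e^{pt/2}$. This is largest at $t=2\sqrt m/p$, where it is at most $e^{2m/p}$. Consequently
$$\mathbb E[(d_{S_1}-Z)^2(1+T^2)(W_1/p)^b]\le C\int_0^\infty s^{2b+3}(1+s)^k\chi_m(u)\,du\le C,$$
because $\mathbb E(W_1/p)^a=(2/p)^a\,\Gamma(m/2+a)/\Gamma(m/2)$ is bounded for $|a|\le2\sqrt m$. Also $(Z-\mu_Q)^2\le T/n$, where $T$ is independent of $W_1$ and is bounded by a $\chi^2_{k+1}$ variable. This proves (3.7), which also shows that the expectations below are finite.

*Step 3: averaging.* By (3.6), $\mathbb Ee_1^2\le v-\mathbb E[e_1^2\lambda_1]$. By exchangeability,
$$\mathbb E[e_1^2\lambda_1]=\mathbb E[e_1^2\lambda_2]+\tfrac12\mathbb E[(e_1^2-e_2^2)(\lambda_1-\lambda_2)].$$
The last term is at least $-\frac14\mathbb E(e_1-e_2)^2-\mathbb E[e_1^2(\lambda_1-\lambda_2)^2]$. The risk of $\bar d$ equals $\mathbb Ee_1^2-\frac14\mathbb E(e_1-e_2)^2$. Hence
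$$R(\mu,1,\bar d)\le v-\mathbb E[e_1^2\lambda_2]+\mathbb E[e_1^2(\lambda_1-\lambda_2)^2].\tag{3.8}$$

We have $\mathbb E(S_2^{-2}\mid X,Y,W_1)\le p/(m-2)\le1$ and $\mathbb E\log(W_2/p)\le\log(m/p)$. Thus $\mathbb E(\lambda_2\mid X,Y,W_1)\ge-C/m$, and (3.7) gives $-\mathbb E[e_1^2\lambda_2]\le C/m$.

Next, $|S_1^{-2}-S_2^{-2}|\le|p/W_1-p/W_2|$. For $x>0$, $y=|\log x|$ and $m\ge16$,
$$(\log x)^2+(1/x-1)^2\le2y^2e^{2y}\le\frac Cm\big(x^{\sqrt m}+x^{-\sqrt m}\big).$$
Therefore
$$(\lambda_1-\lambda_2)^2\le\frac Cm(1+T^2)\sum_{i=1}^2\big\{(W_i/p)^{\sqrt m}+(W_i/p)^{-\sqrt m}\big\}.$$
By (3.7) and the independence of $W_2$ from $(e_1,T)$, the last term of (3.8) is also at most $C/m$. ∎

## 4 The minimax risk for a large number of treatments

In this section $n_1$, $n_2$ and $\nu$ are fixed, and $k\to\infty$. Put $\tau=\sqrt{2\log k}$. We measure the improvement over the second stage mean by
$$\Gamma_k(\nu)=\frac{n_2^2\tau^2}{n_1}\Big\{\frac1{n_2}-V_k(\nu)\Big\},\qquad\Gamma_k=\frac{n_2^2\tau^2}{n_1}\Big\{\frac1{n_2}-V_k\Big\}.$$
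Second order minimax risks were linked to Dirichlet eigenvalues by Levit (1980) and Bickel (1981), for a bounded normal mean. We borrow that idea, although here the parameter space is unrestricted.

### 4.1 The lower bound

We use a prior under which the first stage means carry no information about $\sigma$.

**Theorem 4.1.** *For every fixed $\nu\ge0$,*
$$\limsup_{k\to\infty}\Gamma_k(\nu)\le j^2_{\sqrt{\nu/2}} .$$

*Proof.* Take $f\in C_c^\infty(0,1)$ such that $\rho(\sigma)=\sigma f(\sigma)^2$ is a probability density. Let $\sigma\sim\rho$. Given $\sigma$, let the $\mu_i$ be independent $N(0,(1-\sigma^2)/n_1)$. The $X_i$ are then independent $N(0,1/n_1)$ variables, independent of $\sigma$.

Condition on $X$ throughout, and suppose that $x=X_Q>0$. Given $\sigma$, the variable $Y$ is normal with mean and variance
$$M=(1-\sigma^2)x,\qquad v=\frac{\sigma^2(1-\sigma^2)}{n_1}+\frac{\sigma^2}{n_2}.$$
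Put $N=(Y-M)/\sqrt v$. Then $\mathbb E(Y-\mu_Q\mid Y,W,\sigma)=\sigma^2N/(n_2\sqrt v)$. An estimator $Y+g$ of bounded risk thus has conditional Bayes risk
$$\frac1{n_2}+\mathbb E\Big[\frac{g^2}{\sigma^2}+\frac{2gN}{n_2\sqrt v}\Big].\tag{4.1}$$

Primes denote derivatives in $\sigma$. Let $\gamma=v'/(2v)$ and $B_0=(W/\sigma^2-\nu)/\sigma+\rho'/\rho$. The derivative in $\sigma$ of the log density of $(\sigma,Y,W)$ is
$$\mathcal S=\frac{M'N}{\sqrt v}+\gamma(N^2-1)+B_0 .$$
Take $A=a+bN$, where $a=1/M'=-1/(2\sigma x)$ and $b=-\gamma\sqrt v/M'^2$. Since $g$ does not depend on $\sigma$, integration in $\sigma$ gives $\mathbb E[g(\partial_\sigma A+A\mathcal S)]=0$.

Now $\partial_\sigma N=-M'/\sqrt v-\gamma N$, and $b$ was chosen so that $a\gamma+bM'/\sqrt v=0$. Expanding,
$$\partial_\sigma A+A\mathcal S=\frac N{\sqrt v}-\frac B{\sigma x}+\frac{B_1}{x^2},$$
where
$$B=\frac{f'}f+\frac{W/\sigma^2-\nu}{2\sigma},\qquad B_1=x^2N\{b'+b\gamma(N^2-2)+bB_0\}.$$
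The law of $(\sigma,B,B_1)$ does not depend on $X$ or $k$, and $B$ and $B_1$ are square integrable. Substituting in (4.1) and completing the square, we find that the conditional Bayes risk is at least
$$\frac1{n_2}-\frac1{n_2^2}\,\mathbb E\Big(\frac Bx-\frac{\sigma B_1}{x^2}\Big)^2=\frac1{n_2}-\frac{I(f)+O(1/x)}{n_2^2x^2}\qquad(x\to\infty),$$
where
$$I(f)=\mathbb EB^2=\int_0^1\Big(f'^2+\frac{\nu f^2}{2\sigma^2}\Big)\sigma\,d\sigma .$$

For $0<\eta<1$, the event $\sqrt{n_1}X_Q<(1-\eta)\tau$ has probability at most $\exp\{-k\bar\Phi((1-\eta)\tau)\}=o(\tau^{-2})$. On this event we bound the conditional risk below by zero. Averaging over $X$ and letting $\eta\to0$ gives $\limsup\Gamma_k(\nu)\le I(f)$.

Finally, $I(f)$ is the Rayleigh quotient for Bessel's equation of order $\alpha=\sqrt{\nu/2}$. Its infimum is $j_\alpha^2$. This value is approached by normalized smooth cut-offs of $J_\alpha(j_\alpha\sigma)$, with a logarithmic cut-off at zero when $\alpha=0$. ∎

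### 4.2 An estimator attaining the bound

Tweedie's formula (see Efron, 2011) suggests that the selection bias is large only when the largest sample means are crowded together. We need a version of this that holds for every fixed $\mu$.

For $k\ge8$, let $m_k=\lceil e^\tau\rceil$. Let $G$ be the difference between the largest and the $m_k$-th largest of the $X_i$. Spacings of this kind were used for tail estimation by de Haan and Resnick (1980). Write $s=\sigma/\sqrt{n_1}$ and $r=s/G$.

**Lemma 4.1.** *For every $\eta>0$, uniformly in $(\mu,\sigma)$ as $k\to\infty$,*
$$\mathbb P\big(-\eta\le\xi_Q/\tau\le r+\eta,\ \ r\le1+\eta\big)\to1 .$$

*Proof.* We may take $s=1$. If $\mu_i$ is the largest mean, then $\xi_Q\ge\xi_i$. This gives the first inequality.

Let $N(t)=\#\{i:X_i>t\}$ and $M(t)=\mathbb EN(t)=\sum_i\bar\Phi(t-\mu_i)$. Note that $\operatorname{Var}N(t)\le M(t)$. Since $\phi(x)\le(\tau+1)\bar\Phi(x)$ for $x\le\tau$, and $k\phi(\tau)<1$, we have
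$$-M'(t)\le(\tau+1)\{M(t)+1\}.$$
Choose $t_1$ with $M(t_1)=m_k/2$, and let $\delta=1/(1+\eta)$. Then
$$M(t_1+\delta)+1\ge\tfrac12m_ke^{-(\tau+1)\delta}\to\infty .$$
By Chebyshev's inequality, $N(t_1)<m_k$ and $N(t_1+\delta)\ge1$ with probability tending to one. On this event $G>\delta$, so $r<1+\eta$.

Next we show that, for fixed $0<a'<a$,
$$\mathbb P(\xi_Q>a\tau,\ r\le a')\to0\quad\text{uniformly in }\mu.\tag{4.2}$$
If $k\bar\Phi(a\tau)\le1/\tau$, the probability is at most $1/\tau$. Otherwise choose $t_0$ such that
$$\sum_i\bar\Phi(b_i)=1/\tau,\qquad\text{where } b_i=\max(t_0-\mu_i,\,a\tau).$$
Then $\mathbb P(\xi_Q>a\tau,\ X_Q>t_0)\le1/\tau$. Now put $\delta=1/a'$. The inequality $\bar\Phi(b-\delta)\ge e^{\delta b-\delta^2/2}\bar\Phi(b)$ gives, for large $k$,
$$M(t_0-\delta)\ge\tau^{-1}e^{\delta a\tau-\delta^2/2}\ge2m_k .$$
So $N(t_0-\delta)\ge m_k$ with probability at least $1-2/m_k$. If also $X_Q\le t_0$, then $G<\delta$, that is, $r>a'$. This proves (4.2).

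Suppose that $r\le1+\eta$ and $\xi_Q/\tau>r+\eta$. Let $a'$ be the smallest multiple of $\eta/2$ that is at least $r$, and let $a=a'+\eta/2$. Then the event in (4.2) occurs. Only finitely many pairs $(a',a)$ can arise, so the lemma follows. ∎

Fix $0<\beta<j_0$. The entire function $F(x)=J_0(\beta\sqrt x)$ is positive near $[0,1]$ and satisfies $(xF')'=-\beta^2F/4$. Let $K$ be a compactly supported $C^1$ function that equals $-2F'/F$ near $[0,1]$. Then
$$xK(x)^2-2\{K(x)+xK'(x)\}=-\beta^2,\qquad0\le x\le1.\tag{4.3}$$
Consider the estimator
$$d_K=Y+\frac{n_1}{n_2\tau^2}\,(X_Q-Y)\,K\Big(\frac{X_Q-Y}{\tau G}\Big),\tag{4.4}$$
which uses neither $\sigma$ nor $W$.

**Theorem 4.2.** *For fixed $n_1$ and $n_2$, as $k\to\infty$,*
$$V_k(0)=\frac1{n_2}-\{j_0^2+o(1)\}\frac{n_1}{2n_2^2\log k},$$
*whereas*
$$V_k\le\frac1{n_2}-\{4\pi^2-o(1)\}\frac{n_1}{2n_2^2\log k}.$$

*Proof.* Put
$$\varepsilon=\frac{X_Q-Y}{s\tau}=\frac{\xi_Q-\sqrt{n_1/n_2}\,\zeta}{\tau}.$$
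Given $X$, Stein's identity shows that an estimator $Y+g$, with $g$ Lipschitz in $Y$, has risk $1/n_2+\mathbb E[g^2/\sigma^2+(2/n_2)\partial_Yg]$. For (4.4) this gives
$$R(\mu,\sigma,d_K)=\frac1{n_2}+\frac{n_1}{n_2^2\tau^2}\,\mathbb E\,\psi(\varepsilon,r),$$
where
$$\psi(\varepsilon,r)=\varepsilon^2K(r\varepsilon)^2-2\{K(r\varepsilon)+r\varepsilon K'(r\varepsilon)\}.$$

On the triangle $0\le\varepsilon\le r\le1$ we have $\varepsilon^2\le r\varepsilon$, so $\psi\le-\beta^2$ by (4.3). By Lemma 4.1, the distance from $(\varepsilon,r)$ to this triangle tends to zero in probability, uniformly in $(\mu,\sigma)$. The function $\psi$ is continuous, and $|\psi|\le C(1+\varepsilon^2)$. Moreover, $\mathbb E\varepsilon^4$ is uniformly bounded, since $\mathbb E\max_i\xi_i^4=O(\tau^4)$. Hence
$$\limsup_{k\to\infty}\ \sup_{\mu,\sigma}\mathbb E\,\psi(\varepsilon,r)\le-\beta^2 .$$
Letting $\beta\uparrow j_0$ gives $\liminf\Gamma_k(0)\ge j_0^2$. Together with Theorem 4.1, this proves the first assertion.

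For a known variance we use the tangent correction of Levit (1980) and Bickel (1981). Fix $0<\omega<\pi$. Let $L$ be a compactly supported $C^1$ function that equals $2\omega\tan\{\omega(x-\frac12)\}$ near $[0,1]$, so that $L^2-2L'=-4\omega^2$ there. The estimator $Y+n_1sL(\varepsilon)/(n_2\tau)$ has risk
$$\frac1{n_2}+\frac{n_1}{n_2^2\tau^2}\,\mathbb E\{L(\varepsilon)^2-2L'(\varepsilon)\}.$$
By Lemma 4.1, the expectation tends to $-4\omega^2$ uniformly in $\mu$. Letting $\omega\uparrow\pi$ gives $\liminf\Gamma_k\ge4\pi^2$. ∎

## 5 An example with an unreplicated first stage

Suppose that each of many treatments is observed once, and that the selected one is observed $n_2$ more times. Then $n_1=1$, and the complete data give $\nu=n_2-1$. Theorems 4.1 and 4.2 yield
$$\limsup_{k\to\infty}\frac{1/n_2-V_k(n_2-1)}{1/n_2-V_k}\le\frac{j^2_{\sqrt{(n_2-1)/2}}}{4\pi^2}.\tag{5.1}$$
The ratio on the left is the share of the first stage's benefit that survives when the variance is unknown.

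**Table 1: The bound (5.1), rounded upwards.**

| $n_2$ | Bessel zero | Upper bound on the surviving share |
|---|---|---|
| 1 | $j_0\approx2.405$ | 0.147 |
| 3 | $j_1\approx3.832$ | 0.372 |
| 9 | $j_2\approx5.136$ | 0.669 |

Since $j_\alpha$ increases with $\alpha$ and $j_{5/2}\approx5.763<2\pi$, the bound is below one for every $n_2\le13$.

## 6 Concluding Remarks

The equality of the known and unknown variance minimax risks holds for two treatments and fails for every larger number. For fixed $k\ge3$ and fixed $n_1/n$, the relative loss with the complete data is of exact order $1/\{k(n_1-1)+n_2\}$. The averaged plug-in estimator (3.4), built from a known variance estimator sufficiently close to minimax, attains this order.

The constant in Theorem 3.1 comes from a compactness argument and is not explicit. The results of Section 4 keep $\nu$ fixed, so they describe the complete data only when $n_1=1$. For $n_1\ge2$, the case $\nu=0$ describes estimators based on the sample means alone. For fixed $\nu\ge1$, the inequality $V_k(\nu)\le V_k(0)$ and our theorems place the limit points of $\Gamma_k(\nu)$ between $j_0^2$ and $j^2_{\sqrt{\nu/2}}$. We have not determined the sharp constant in that case.
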